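\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dm}{\underline{D}}
\newcommand{\DM}{\overline{D}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dq}{\,\mathrm{d}x\,\mathrm{d}t}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Fokker--Planck control on star graphs by Lax--Milgram]
{Fokker--Planck Equations on Star Graphs with Bounded Drift:
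Well-Posedness and Optimal Control from the Lax--Milgram Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fokker--Planck equation, Metric graphs, Bilinear optimal control,
Lax--Milgram lemma}

\begin{abstract}
Kumari, Kenne, Djomegne and Mehra proved that the Fokker--Planck equation on a
finite star graph, with bounded measurable drift and absorbing outer vertices,
is well posed in the energy space. Their existence argument is an appeal to the
theorem of J.-L. Lions on abstract parabolic equations. We give a short direct
proof of their result. After an exponential change of unknown, the solution is
written as a sum of two functions. The first solves a coercive problem, to which
the ordinary Lax--Milgram lemma applies, and the second is given by a formula.
No approximation scheme, inf--sup condition or parabolic existence theorem is
used. For a quadratic tracking cost and a nonempty bounded box of controls, we
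then recover the existence of an optimal drift and the first-order optimality
conditions. The compactness needed there comes from one integration by parts on
each edge.
\end{abstract}

\maketitle

\section{Introduction}

The density of a particle that diffuses under a force field evolves according to
a Fokker--Planck equation. If the particle moves in a network, such as a system
of channels or a dendritic tree, there is one equation on each edge, and the
equations are coupled at the junctions by continuity and balance of flux. To
steer the density one acts on the drift, and this gives a bilinear control
problem.

Kumari, Kenne, Djomegne and Mehra \cite{KKDM} studied this problem on a star
graph. Their main well-posedness result, \cite[Theorem 3.2]{KKDM}, supports all
of their further analysis. The aim of this paper is to prove that theorem, under
the same hypotheses, with the tool normally used for stationary problems.

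\subsection{Literature review}
Drift control of Fokker--Planck equations in Euclidean domains is treated in
\cite{AT,FG}. On star graphs, the proof in \cite{KKDM} checks a G\aa rding
inequality and invokes Lions' theorem \cite[Chapter 3, Theorem 4.1]{LM}. It then
derives the energy estimates and adds a Gronwall argument for uniqueness. The
construction of the solution is thus contained in the cited theorem.

Several proofs of that theorem are available. Galerkin's method solves
finite-dimensional problems, bounds their solutions and passes to a weak limit.
A shorter route uses Lions' representation theorem, an extension of the
Lax--Milgram lemma to an incomplete test space different from the trial space
\cite{Lions,ACE}. Ern and Guermond \cite[Theorem 6.6]{EG} apply the
Banach--Ne\v{c}as--Babu\v{s}ka theorem, after verifying an inf--sup inequality
and a nondegeneracy condition; see also \cite[Theorem 11.3]{Clason}. Schiela
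\cite{Schiela} gives a concise proof, intended for optimal control, through a
study of the parabolic operator and its adjoint.

The computations closest to ours come from space-time numerical analysis. Test
functions built from $w$ and $A^{-1}w_t$, where $A$ is the spatial operator or
its transpose, are a standard means of proving the inf--sup inequality
\cite{EG,SS}. When $A$ is symmetric, our bilinear form \eqref{form} is, up to
time reversal, the one in the identity of Ern, Smears and Vohral\'{\i}k
\cite[Theorem 2.1]{ESV} and in the Br\'ezis--Ekeland--Nayroles formulation of
Stevenson and Westerdiep \cite[(2.6) and Section 4]{SW}. Both of these papers
take well-posedness as known. Recovering a solution from a potential that solves
a coercive problem is also the principle of the $LL^*$ method \cite{CMMR}. Other
coercive formulations of the heat equation are constructed in \cite{LR} by polar
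decomposition. What we add is the splitting \eqref{split} below, which turns
this algebra into a direct existence proof for a nonsymmetric, time-dependent
operator.

\subsection{Problem Formulation}
Consider $N$ edges $(0,l_i)$ of finite length, joined at $x=0$. Fix $T>0$ and
constants $D_i>0$, and put $Q_i=(0,l_i)\times(0,T)$. The state equation is
\begin{equation}\label{model}
\left\{
\begin{aligned}
\partial_t\rho_i-\partial_x(D_i\partial_x\rho_i+u_i\rho_i)&=f_i
   &&\text{in }Q_i,\\
\textstyle\sum_{i=1}^N(D_i\partial_x\rho_i+u_i\rho_i)(0,t)&=0
   &&\text{for }t\in(0,T),\\
\rho_i(0,t)=\rho_j(0,t),\qquad \rho_i(l_i,t)&=0
   &&\text{for }t\in(0,T),\\
\rho_i(\cdot,0)&=\rho_i^0&&\text{in }(0,l_i),
\end{aligned}
\right.
\end{equation}
where $i,j=1,\dots,N$. In the control problem $f=0$, and one minimizes
\begin{equation}\label{cost}
J(\rho,u)=\frac12\sum_{i=1}^N\left[\int_{Q_i}
\bigl(|\rho_i-\rho_i^d|^2+\alpha_i|u_i|^2\bigr)\dq
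+\int_0^{l_i}|\rho_i(T)-\rho_i^T|^2\dx\right]
\end{equation}
subject to \eqref{model}, over the set
\begin{equation}\label{box}
\U=\{u=(u_i)_i:\ u_i\in L^\infty(Q_i),\
u_i^{\min}\le u_i\le u_i^{\max}\text{ a.e. in }Q_i\}.
\end{equation}
We assume throughout that $\alpha_i>0$, that $\rho^0_i$, $\rho^d_i$ and
$\rho^T_i$ are square integrable, and that $u_i^{\min}\le u_i^{\max}$ belong to
$L^\infty(Q_i)$.

\subsection{Contribution}
An exponential change of unknown reduces \eqref{model} to $\eta_t+A\eta=g$ with
$A$ coercive. We look for $\eta$ in the form $w+p$, where
\begin{equation}\label{split}
w_t+Ap=0,\qquad p_t+Aw=g.
\end{equation}
The sum of these equations is the one to be solved. Eliminating $p$ leaves
$-(A^{-1}w_t)_t+Aw=g$, which is coercive in the parabolic energy space because
$A$ and $A^{-1}$ are coercive. This observation gives the following.
\begin{itemize}
\item A proof of \cite[Theorem 3.2]{KKDM}, including its estimates, in which the
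only existence principle is the Lax--Milgram lemma. It needs no approximate
solutions, no generalization of that lemma, no inf--sup inequality and no
adjoint problem. Uniqueness follows from the estimate, without Gronwall's lemma.
\item Complete proofs of the existence of optimal controls and of the
first-order conditions, \cite[Theorems 4.1 and 4.11]{KKDM}. Here we follow the
usual scheme \cite{KKDM,Tr}, with an elementary computation in place of the
Aubin--Lions lemma and a geometric series in place of the implicit function
theorem.
\end{itemize}
Section~\ref{prelim} fixes the notation and proves two facts about the energy
space. Section~\ref{existence} contains the main proof, Section~\ref{control}
treats the control problem, and Section~\ref{conc} concludes. The numerical
method of \cite{KKDM} is not discussed.

\section{Preliminary results}\label{prelim}

\subsection*{Notations}
All spaces are real. Let $\LL^2=\prod_iL^2(0,l_i)$, with scalar product
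$(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $\LL^\infty=\prod_iL^\infty(Q_i)$,
with norm $\sum_i\|u_i\|_{L^\infty(Q_i)}$. Write $\Dm=\min_iD_i$ and
$\DM=\max_iD_i$. The Hilbert space
\[
\V=\Bigl\{\varphi\in\prod_iH^1(0,l_i):\ \varphi_i(0)=\varphi_j(0),\
\varphi_i(l_i)=0\text{ for all }i,j\Bigr\},\qquad
\|\varphi\|_\V^2=\|\varphi\|^2+\|\partial_x\varphi\|^2,
\]
is dense in $\LL^2$. Hence $\V\subset\LL^2\subset\V^\star$, and both inclusions
have norm at most one. We set $\X=L^2(0,T;\V)$ and
$\X^\star=L^2(0,T;\V^\star)$. The bracket $\pair{\cdot}{\cdot}$ denotes the
duality between $\X^\star$ and $\X$, so it includes integration in time. The
energy space is the Hilbert space
\[
\W=\{y\in\X:\ y_t\in\X^\star\},\qquad
\|y\|_\W^2=\|y\|_\X^2+\|y_t\|_{\X^\star}^2.
\]
By definition of the weak derivative, for $y\in\X$ and $h\in\X^\star$ the
equality $y_t=h$ means that
\begin{equation}\label{weakder}
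-\int_0^T\theta'(t)\,(y(t),\varphi)\dt=\pair{h}{\theta\varphi}
\qquad\text{for all }\theta\in C_c^\infty(0,T),\ \varphi\in\V.
\end{equation}

We use the Lax--Milgram lemma in its usual form \cite[Corollary 5.8]{Brezis}:
\emph{if $b$ is a bounded bilinear form on a Hilbert space $H$, and
$b(z,z)\ge c\|z\|_H^2$ for some $c>0$ and all $z\in H$, then for each
$\ell\in H^\star$ there is a unique $w\in H$ with $b(w,\cdot)=\ell$.}

The next two lemmas are classical; see \cite[Chapter 1]{LM} and \cite{Aubin}. We
include their proofs. The second lemma is used only for the existence of optimal
controls.

\begin{lemma}\label{trace}
Every $y\in\W$ has a representative in $C([0,T];\LL^2)$, and for $y,z\in\W$,
\begin{gather}
\max_{0\le t\le T}\|y(t)\|^2\le(1+T^{-1})\|y\|_\W^2,\label{sup}\\
\pair{y_t}{z}+\pair{z_t}{y}=(y(T),z(T))-(y(0),z(0)).\label{ibp}
\end{gather}
\end{lemma}

\begin{proof}
For functions in $C^1([0,T];\V)$, the product rule gives \eqref{ibp}, and also
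$\|y(t)\|^2\le\|y(s)\|^2+\|y\|_\W^2$ for all $s,t$. Averaging in $s$ gives
\eqref{sup}. Such functions are dense in $\W$: an element of $\W$ is absolutely
continuous with values in $\V^\star$, so it can be extended by even reflection
at $0$ and $T$ and then mollified in time. By \eqref{sup}, the approximations
are Cauchy in $C([0,T];\LL^2)$, and both formulas pass to the limit.
\end{proof}

\begin{lemma}\label{compact}
If $y^k\rightharpoonup0$ in $\W$, then $y^k\to0$ in $L^2(0,T;\LL^2)$.
\end{lemma}

\begin{proof}
Put $Y_i^k(x,t)=\int_0^xy_i^k(s,t)\,\mathrm{d}s$. By \eqref{sup}, this is the
value at $y^k$ of a linear functional on $\W$ whose norm is bounded uniformly in
$(x,t)$. Since $(y^k)$ is bounded and weakly null, $Y_i^k\to0$ pointwise and
boundedly, hence in $L^2(Q_i)$. As $Y_i^k(0,t)=0$ and $y_i^k(l_i,t)=0$,
\[
\int_{Q_i}|y_i^k|^2\dq=-\int_{Q_i}Y_i^k\,\partial_xy_i^k\dq
\le\|Y_i^k\|_{L^2(Q_i)}\|y^k\|_\X\longrightarrow0.\qedhere
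\]
\end{proof}

\section{Existence results}\label{existence}

For $u\in\LL^\infty$ and almost every $t$, consider the bilinear form on $\V$
\[
\F(t;\psi,\varphi)=\sum_{i=1}^N\int_0^{l_i}
\bigl(D_i\partial_x\psi_i+u_i(\cdot,t)\psi_i\bigr)\partial_x\varphi_i\dx .
\]
It defines an operator $A_u:\X\to\X^\star$ and its transpose
$A_u^\top:\X\to\X^\star$ by
\[
\pair{A_uy}{z}=\pair{A_u^\top z}{y}=\int_0^T\F(t;y(t),z(t))\dt .
\]

\begin{definition}\label{weak}
A weak solution of \eqref{model} is a function $\rho\in\W$ such that
\begin{equation}\label{state}
\rho_t+A_u\rho=f\quad\text{in }\X^\star,\qquad\rho(0)=\rho^0.
\end{equation}
\end{definition}

In \cite[Definition 3.1]{KKDM}, the equation is tested only against the products
$\theta\varphi$ of \eqref{weakder}. These span a dense subspace of $\X$, so the
two definitions agree.

\begin{theorem}\label{main}
For every $u\in\LL^\infty$, $f\in L^2(0,T;\V^\star)$ and $\rho^0\in\LL^2$,
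problem \eqref{model} has exactly one weak solution, and
\begin{equation}\label{estimate}
\|\rho\|_{C([0,T];\LL^2)}+\|\rho\|_{L^2(0,T;\V)}+\|\rho\|_\W
\le C\bigl(\|\rho^0\|+\|f\|_{L^2(0,T;\V^\star)}\bigr).
\end{equation}
The constant $C$ depends only on $T$, $\Dm$, $\DM$ and $M=\|u\|_{\LL^\infty}$,
and it is continuous and nondecreasing in $M$. The same assertions hold with
$A_u^\top$ in place of $A_u$ in \eqref{state}.
\end{theorem}

\begin{proof}
The first and last steps are the customary ones, as in \cite{KKDM}. The second
replaces the appeal to Lions' theorem.

\smallskip
\noindent\textbf{Step 1.} \emph{Reduction to a coercive operator.} Set
\[
\gamma=\frac{\Dm}{2},\qquad r=\frac{\Dm}{2}+\frac{M^2}{2\Dm},\qquad
\Lambda=\DM+M+r,\qquad A=A_u+r.
\]
For $\varphi\in\V$, Young's inequality gives
\[
\F(t;\varphi,\varphi)+r\|\varphi\|^2\ge
\Dm\|\partial_x\varphi\|^2-M\|\varphi\|\,\|\partial_x\varphi\|+r\|\varphi\|^2
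\ge\gamma\|\varphi\|_\V^2 .
\]
Together with the Cauchy--Schwarz inequality, this shows that
\begin{equation}\label{coercive}
\pair{Ay}{y}\ge\gamma\|y\|_\X^2,\qquad\|Ay\|_{\X^\star}\le\Lambda\|y\|_\X
\qquad(y\in\X).
\end{equation}
With $\eta=e^{-rt}\rho$ and $g=e^{-rt}f$, problem \eqref{state} is equivalent to
\begin{equation}\label{shifted}
\eta\in\W,\qquad\eta_t+A\eta=g,\qquad\eta(0)=\rho^0.
\end{equation}

\smallskip
\noindent\textbf{Step 2.} \emph{Existence.} By \eqref{coercive} and the
Lax--Milgram lemma, $A$ has a bounded inverse $\X^\star\to\X$. The inverse is
also coercive, since for $h=Ay$ we have
$\pair{h}{A^{-1}h}=\pair{Ay}{y}\ge\gamma\Lambda^{-2}\|h\|_{\X^\star}^2$.
The bilinear form
\begin{equation}\label{form}
b(w,z)=\pair{z_t}{A^{-1}w_t}+\pair{Aw}{z}+(w(0),z(0))
\end{equation}
is bounded on $\W$ by \eqref{sup}, and term by term
\[
b(w,w)\ge\gamma\Lambda^{-2}\|w_t\|_{\X^\star}^2+\gamma\|w\|_\X^2 .
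\]
So the Lax--Milgram lemma provides $w\in\W$ with
$b(w,z)=\pair{g}{z}+(\rho^0,z(0))$ for all $z\in\W$. In terms of
$p=-A^{-1}w_t\in\X$, this reads
\begin{equation}\label{var}
-\pair{z_t}{p}=\pair{g-Aw}{z}+(\rho^0-w(0),z(0))\qquad(z\in\W).
\end{equation}
Taking $z=\theta\varphi$ as in \eqref{weakder} shows that $p_t=g-Aw$, and in
particular $p\in\W$. By the definition of $p$, we also have $w_t=-Ap$. Adding
the two equations, we find that
\[
\eta=w+p\in\W\qquad\text{satisfies}\qquad\eta_t+A\eta=g.
\]
Now take $z=(1-t/T)\varphi$ with $\varphi\in\V$. By \eqref{ibp}, the left side
of \eqref{var} equals $\pair{p_t}{z}+(p(0),\varphi)$. Therefore
$(p(0),\varphi)=(\rho^0-w(0),\varphi)$. Since $\V$ is dense in $\LL^2$, we get
$\eta(0)=\rho^0$.

\smallskip
\noindent\textbf{Step 3.} \emph{Estimate and uniqueness.} Let $\eta$ be any
solution of \eqref{shifted}. Pairing the equation with $\eta$ and using
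\eqref{ibp} and \eqref{coercive} gives
$\gamma\|\eta\|_\X^2\le\|g\|_{\X^\star}\|\eta\|_\X+\frac12\|\rho^0\|^2$.
From this and the equation itself,
\[
\|\eta\|_\X\le\gamma^{-1}\|g\|_{\X^\star}+\gamma^{-1/2}\|\rho^0\|,\qquad
\|\eta_t\|_{\X^\star}\le\|g\|_{\X^\star}+\Lambda\|\eta\|_\X .
\]
Moreover, $\|g\|_{\X^\star}\le\|f\|_{\X^\star}$ and
$\|\rho\|_\W\le(1+r)e^{rT}\|\eta\|_\W$. In view of \eqref{sup}, estimate
\eqref{estimate} holds with
\[
C=\bigl(2+\sqrt{1+T^{-1}}\bigr)(1+r)e^{rT}
\bigl[1+(1+\Lambda)(\gamma^{-1}+\gamma^{-1/2})\bigr].
\]
Applied to the difference of two solutions, it gives uniqueness.

Finally, $A_u^\top+r$ satisfies \eqref{coercive} with the same constants, so the
proof applies unchanged to $A_u^\top$.
\end{proof}

\section{Optimal controls and first-order conditions}\label{control}

From now on $f=0$. For $u\in\LL^\infty$, let $G(u)\in\W$ be the solution of
\eqref{state}, and put $\mathcal J(u)=J(G(u),u)$. The drift enters the equation
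affinely: $A_{u+v}=A_u+B_v$, where
\[
\pair{B_vy}{z}=\sum_{i=1}^N\int_{Q_i}v_iy_i\,\partial_xz_i\dq,\qquad
\|B_vy\|_{\X^\star}\le\|v\|_{\LL^\infty}\|y\|_{L^2(0,T;\LL^2)}.
\]

\begin{theorem}\label{optimal}
Let $\rho^0,\rho^T\in\LL^2$, $\rho^d\in L^2(0,T;\LL^2)$, $\alpha_i>0$, and
$u^{\min}\le u^{\max}$ in $\LL^\infty$. Then $\mathcal J$ attains its minimum
on $\U$.
\end{theorem}

\begin{proof}
Let $(u^k)\subset\U$ be a minimizing sequence and $\rho^k=G(u^k)$. The controls
are bounded in $\LL^\infty$, so the states are bounded in $\W$ by
\eqref{estimate}. Along a subsequence, $u^k\to\bar u$ weakly-$\star$ in
$\LL^\infty$ and $\rho^k\rightharpoonup\bar\rho$ in $\W$. Testing the
inequalities in \eqref{box} against nonnegative integrable functions shows that
$\bar u\in\U$. For $z\in\X$,
\[
\pair{B_{u^k}\rho^k-B_{\bar u}\bar\rho}{z}
=\pair{B_{u^k}(\rho^k-\bar\rho)}{z}
+\sum_{i=1}^N\int_{Q_i}(u_i^k-\bar u_i)\,\bar\rho_i\,\partial_xz_i\dq .
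\]
The first term tends to zero by Lemma~\ref{compact}, and the second because
$\bar\rho_i\partial_xz_i\in L^1(Q_i)$. The other terms of \eqref{state},
including the initial value, are bounded linear functions of $\rho\in\W$ that do
not involve $u$. They pass to the weak limit, and so $\bar\rho=G(\bar u)$. The
functional $J$ is convex and continuous on $\W\times L^2(0,T;\LL^2)$, and
$(\rho^k,u^k)$ converges weakly in this space. Hence
$\mathcal J(\bar u)\le\liminf_kJ(\rho^k,u^k)=\inf_{\U}\mathcal J$.
\end{proof}

\subsection{Smoothness of the control-to-state operator}

\begin{proposition}\label{smooth}
The map $G:\LL^\infty\to\W$ is real analytic, and in particular of class
$C^\infty$. If $\rho=G(u)$, then $z=G'(u)v$ is the unique solution in $\W$ of
\begin{equation}\label{linearized}
z_t+A_uz=-B_v\rho,\qquad z(0)=0.
\end{equation}
\end{proposition}

\begin{proof}
Fix $u$. For $y\in\W$, let $K_vy$ solve \eqref{linearized} with $y$ in place of
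$\rho$. By Theorem~\ref{main}, $K_v$ is a bounded operator on $\W$, linear in
$v$, with norm at most $C\|v\|_{\LL^\infty}$. Subtracting the equations for
$G(u+v)$ and $\rho$ gives $G(u+v)=\rho+K_vG(u+v)$. Therefore
\[
G(u+v)=\sum_{n\ge0}K_v^n\rho\qquad\text{whenever }C\|v\|_{\LL^\infty}<1.
\]
This is a convergent power series in $v$ with linear term $K_v\rho$.
\end{proof}

\subsection{The adjoint state and necessary optimality conditions}
Given $u\in\LL^\infty$ and $\rho=G(u)$, the adjoint problem is
\begin{equation}\label{adjoint}
q\in\W,\qquad-q_t+A_u^\top q=\rho-\rho^d,\qquad q(T)=\rho(T)-\rho^T.
\end{equation}
This is the weak form of
$-\partial_tq_i-D_i\partial_x^2q_i+u_i\partial_xq_i=\rho_i-\rho_i^d$, with
$\sum_iD_i\partial_xq_i(0,t)=0$ and the vertex conditions contained in $\V$.

\begin{proposition}\label{gradient}
Problem \eqref{adjoint} has exactly one solution, and
\begin{equation}\label{adjest}
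\|q\|_\W\le C'\bigl(\|\rho^0\|+\|\rho^d\|_{L^2(0,T;\LL^2)}+\|\rho^T\|\bigr),
\end{equation}
where $C'=C(1+C)$ and $C$ is the constant in \eqref{estimate}. The functional
$\mathcal J$ is of class $C^\infty$ on $\LL^\infty$, and
\begin{equation}\label{derivative}
\mathcal J'(u)v=\sum_{i=1}^N\int_{Q_i}
(\alpha_iu_i-\rho_i\partial_xq_i)\,v_i\dq\qquad(v\in\LL^\infty).
\end{equation}
\end{proposition}

\begin{proof}
Replacing $t$ by $T-t$ turns \eqref{adjoint} into the transposed problem of
Theorem~\ref{main}, with drift $u(\cdot,T-t)$. This gives existence and
uniqueness. Applying \eqref{estimate} to $q$ and then to $\rho$ gives
\eqref{adjest}.

Since $J$ is a continuous quadratic functional, $\mathcal J$ is smooth by
Proposition~\ref{smooth}. With $z=G'(u)v$, we use in turn the chain rule,
\eqref{adjoint}, \eqref{ibp} and \eqref{linearized} to obtain
\begin{align*}
\mathcal J'(u)v-\sum_{i=1}^N\int_{Q_i}\alpha_iu_iv_i\dq
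&=\pair{\rho-\rho^d}{z}+(\rho(T)-\rho^T,z(T))\\
&=\pair{-q_t+A_u^\top q}{z}+(q(T),z(T))\\
&=\pair{z_t+A_uz}{q}=-\pair{B_v\rho}{q}.
\end{align*}
This is \eqref{derivative}.
\end{proof}

\begin{remark}
The constant in \cite[Proposition 4.8]{KKDM}, which corresponds to
\eqref{adjest}, is stated without mention of $\DM$. This dependence cannot be
dropped. Take $N=2$, $D_1=1$, $D_2=k\ge1$, let $u$, $\rho^0$ and $\rho^d$
vanish, and let $\rho_2^T\ne0$. Pairing \eqref{adjoint} with its solution $q^k$
gives $2k\|\partial_xq_2^k\|_{L^2(Q_2)}^2\le\|\rho^T\|^2$. If $(q^k)$ were
bounded in $\W$, a subsequence would have a weak limit $\bar q$ with
$\partial_x\bar q_2=0$, hence $\bar q_2=0$. This contradicts
$\bar q_2(T)=-\rho_2^T$.
\end{remark}

\begin{theorem}\label{necessary}
Under the assumptions of Theorem~\ref{optimal}, suppose that $\bar u\in\U$
minimizes $\mathcal J$ on the intersection of $\U$ with some
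$L^2(0,T;\LL^2)$-ball centered at $\bar u$. Let $\rho$ and $q$ be its state and
adjoint state. Then
\begin{equation}\label{VI}
\mathcal J'(\bar u)(v-\bar u)=\sum_{i=1}^N\int_{Q_i}
(\alpha_i\bar u_i-\rho_i\partial_xq_i)(v_i-\bar u_i)\dq\ge0
\qquad\text{for all }v\in\U.
\end{equation}
\end{theorem}

\begin{proof}
For $v\in\U$ and small $s>0$, the control $\bar u+s(v-\bar u)$ lies both in $\U$
and in the ball. Thus $\mathcal J(\bar u+s(v-\bar u))-\mathcal J(\bar u)\ge0$.
Divide by $s$, let $s\to0$, and apply \eqref{derivative}.
\end{proof}

\section{Conclusion}\label{conc}
For a bounded measurable drift on a finite star graph, the weak solution of
\eqref{model} is
\[
\rho=e^{rt}\bigl(w-A^{-1}w_t\bigr),
\]
where $w$ solves a coercive variational problem in the energy space. This proves
the well-posedness theorem of \cite{KKDM} from the Lax--Milgram lemma and
integration by parts in time. The same construction solves the linearized and
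adjoint equations. With the elementary Lemma~\ref{compact}, it also yields an
optimal control and the first-order conditions for problem
\eqref{cost}--\eqref{box}.

\begin{thebibliography}{99}

\bibitem{ACE} W. Arendt, I. Chalendar and R. Eymard,
\emph{Lions' representation theorem and applications}, arXiv:2204.04414.

\bibitem{AT} M. S. Aronna and F. Tr\"oltzsch,
\emph{First and second order optimality conditions for the control of
Fokker--Planck equations}, ESAIM Control Optim. Calc. Var. 27 (2021);
arXiv:2002.03988.

\bibitem{Aubin} J.-P. Aubin, \emph{Un th\'eor\`eme de compacit\'e},
C. R. Acad. Sci. Paris 256 (1963), 5042--5044.

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and
Partial Differential Equations}, Springer, 2011.

\bibitem{CMMR} Z. Cai, T. A. Manteuffel, S. F. McCormick and J. Ruge,
\emph{First-order system $LL^*$ (FOSLL$^*$): scalar elliptic partial
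differential equations}, SIAM J. Numer. Anal. 39 (2001), 1418--1445.

\bibitem{Clason} C. Clason, \emph{Introduction to Finite Element Methods},
lecture notes, arXiv:1709.08618.

\bibitem{EG} A. Ern and J.-L. Guermond, \emph{Theory and Practice of Finite
Elements}, Springer, 2004.

\bibitem{ESV} A. Ern, I. Smears and M. Vohral\'{\i}k,
\emph{Guaranteed, locally space-time efficient, and polynomial-degree robust
a posteriori error estimates for high-order discretizations of parabolic
problems}, SIAM J. Numer. Anal. 55 (2017); arXiv:1610.01804.

\bibitem{FG} A. Fleig and R. Guglielmi,
\emph{Optimal control of the Fokker--Planck equation with space-dependent
controls}, J. Optim. Theory Appl. 174 (2017), 408--427.

\bibitem{KKDM} R. Kumari, C. Kenne, L. Djomegne and M. Mehra,
\emph{Fokker--Planck dynamics on star graphs with variable drift:
well-posedness, adjoint analysis, and numerical approximation},
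arXiv:2601.20456.

\bibitem{Lions} J.-L. Lions, \emph{\'Equations diff\'erentielles
op\'erationnelles et probl\`emes aux limites}, Springer, 1961.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value
Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{LR} R. L\"oscher and M. Reichelt,
\emph{Coercivity by design: a unified approach to parabolic variational
formulations}, arXiv:2611.36412.

\bibitem{Schiela} A. Schiela,
\emph{A concise proof for existence and uniqueness of solutions of linear
parabolic PDEs in the context of optimal control},
Systems Control Lett. 62 (2013), 895--901.

\bibitem{SS} C. Schwab and R. Stevenson,
\emph{Space-time adaptive wavelet methods for parabolic evolution problems},
Math. Comp. 78 (2009), 1293--1318.

\bibitem{SW} R. Stevenson and J. Westerdiep,
\emph{Minimal residual space-time discretizations of parabolic equations:
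asymmetric spatial operators}, arXiv:2106.01090.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential
Equations: Theory, Methods and Applications}, American Mathematical Society,
2010.

\end{thebibliography}
\end{document}
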